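\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Nb}{\textnormal{\textsc{nb}}\_\sigma}
\newcommand{\Sw}{\textnormal{\textsc{sum\_width}}\_\sigma}
\newcommand{\reg}[1]{\text{`$#1$'}}
\newcommand{\qedexample}{\hfill$\triangle$}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Existence of Gap Automata\\
for the \textsc{nb} and \textsc{sum\_width} Time-Series Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-series constraint of the \textsc{nb} or \textsc{sum\_width} family
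returns the number or the total width of the maximal occurrences of a regular
expression in the signature of an integer sequence.
Arafailova, Beldiceanu and Simonis proved that, under four conditions on the
constraint, a finite automaton recognises the sequences whose result is exactly
$\delta$ below the maximum for their length.
We give a short proof that needs none of the four conditions, and so covers both
families for every regular expression.
We write the result as the weight of a path and subtract the best mean weight of
a circuit, after which a bounded counter suffices.
\end{abstract}

\section{Introduction}

We present a direct proof of the theorem on the existence of gap automata due to
Arafailova, Beldiceanu and Simonis~\cite[Theorem~4]{ABS}.
A $\delta$-gap automaton accepts the signatures of the time series that miss the
best result for their length by exactly~$\delta$.
We regard this theorem as the main one of~\cite{ABS}, since both the facet
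analysis and the proofs of non-linear invariants in that paper rest on it.

The route of~\cite{ABS} goes through a second quantity, the \emph{loss}.
The theorem assumes four \emph{principal conditions}, which relate the loss to
the gap and supply a register automaton computing the loss.
Most of the work lies in meeting these conditions.
For the $\Nb$ family it takes a homogeneity assumption on~$\sigma$, a closed
formula for the maximum result, three further theorems, and an analysis of the
regrets of a separated seed transducer~\cite[Section~6.2]{ABS}.
For the $\Sw$ family the loss automaton is left to a thesis.

None of this is needed.
It is enough to know the maximum result \emph{up to a bounded error}, and that
can be read off one circuit of a weighted automaton.

\medskip
\noindent This paper contributes the following:
\begin{itemize}
\item
First, Section~\ref{sec:main} proves in two lemmas that every $\Nb$ and every
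$\Sw$ constraint has a $\delta$-gap automaton.
These are the constraints for which~\cite{ABS} defines the gap, so we obtain its
theorem with the four hypotheses removed.
\item
Second, Section~\ref{sec:further} gives a few-line proof of two related
statements of~\cite{ABS}: the extension of the theorem to other constraints
satisfying the principal conditions, and the inequality behind the linear
invariants of incremental register automata.
Section~\ref{sec:main} uses neither.
\end{itemize}

Our tools are classical in the theory of max-plus automata.
(1)~The growth of the best weight is governed by the maximum circuit
mean~\cite{Gaubert}, and this weight is ultimately linear on residue classes of
the length; see~\cite[Theorem~3]{BGP} for that result and its history,
and~\cite{Almagor} for a recent treatment that also bounds the weights along a
run in the absence of negative circuits.
(2)~When the weights of all words have a common upper bound, the words reaching
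it form a regular language, by work of Krob~\cite{Krob}; see also~\cite{LM,GLP}.
(3)~Logical descriptions are a standard source of weighted automata~\cite{DG}.
Lemma~\ref{lem:gap} could be assembled from the results behind (1) and~(2).
We prove it from scratch, without establishing ultimate linearity.
Our contribution is to show that these ideas replace the loss and everything
built on it.

\section{Background}\label{sec:background}

We recall the constraints and the gap from~\cite{ABS}, and then the facts about
automata that we use.

\subsection{Defining Time-Series Constraints and Their Gap}

Let $\Sigma=\{\reg{<},\reg{=},\reg{>}\}$.
The \emph{signature} of a non-empty integer sequence
$X=\langle X_1,\dots,X_n\rangle$ is the word $w=w_1\cdots w_{n-1}$ whose letter
$w_i$ compares $X_i$ with $X_{i+1}$.
Every word over $\Sigma$ is a signature.

Fix a regular expression $\sigma$ over $\Sigma$ and two trimming constants
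$a,b\in\mathbb{N}$.
An \emph{occurrence} is a non-empty interval $[i,j]$ such that $w_i\cdots w_j$
matches~$\sigma$.
It is \emph{maximal} if no other occurrence contains it, and its
\emph{$\sigma$-pattern} then consists of the $X_p$ with $i+b\le p\le j+1-a$.
The \emph{result} of $\Nb$ is the number of $\sigma$-patterns, and that of $\Sw$
is the sum of their numbers of elements.
In both cases it depends only on~$w$, and we write it $R(w)$.

\begin{definition}[gap, $\delta$-gap automaton]
Consider a function $R\colon\Sigma^*\to\mathbb{Z}$.
The \emph{gap} of a word $w$ is
\[
\gap(w)=\max_{|u|=|w|}R(u)-R(w).
\]
For $\delta\in\mathbb{N}$, the \emph{$\delta$-gap automaton} is the minimal
deterministic finite automaton accepting the words of gap~$\delta$.
It exists iff these words form a regular language.
\end{definition}

\subsection{Background on Weighted Automata and Regular Languages}

A \emph{weighted automaton} is a finite automaton, possibly non-deterministic,
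in which each transition carries one letter and one integer weight.
A \emph{run} is a path from an initial state to an accepting state, and its
weight is the sum of the weights of its transitions.
Paths may repeat states.
The automaton \emph{computes} $R$ if every word $w$ labels a run, and $R(w)$ is
the largest weight of such a run.

Besides the closure of regular languages under Boolean operations, we use one
textbook theorem~\cite{Buchi}: \emph{the finite words satisfying a monadic
second-order sentence form a regular language}.
Such a sentence is built from the tests `$p<q$', `$p\in P$' and `position $p$
carries a given letter', using Boolean connectives and quantifiers over
positions and sets of positions.

\section{Synthesising Gap Automata from Weighted Automata}\label{sec:main}

\begin{theorem}[existence of the $\delta$-gap automaton]\label{th:main}
Consider a constraint $\Nb$ or $\Sw$, where $\sigma$ is any regular expression.
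For every $\delta\in\mathbb{N}$, its $\delta$-gap automaton exists.
\end{theorem}

First, Lemma~\ref{lem:weighted} represents the result by a weighted automaton.
Second, Lemma~\ref{lem:gap} obtains the gap automata from any such
representation.
Together they prove Theorem~\ref{th:main}.

\subsection{Representing the Result by a Weighted Automaton}

If $\sigma$ has a seed transducer, as is assumed in~\cite[Section~6.2]{ABS},
this step is immediate for $\Nb$: give weight~$1$ to the transitions that report
a new occurrence and weight~$0$ to the others.
The next lemma handles the general case.

\begin{lemma}[result as a weight]\label{lem:weighted}
The result of any $\Nb$ or $\Sw$ constraint is computed by a weighted automaton.
\end{lemma}

\begin{proof}
Let every maximal occurrence $[i,j]$ put tokens on its own positions.
For $\Nb$ it puts one token on~$i$.
For $\Sw$ it puts one token on $\min(p,j)$ for each element $X_p$ of its
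$\sigma$-pattern, hence at most two on any position.
If position $p$ receives $x_p$ tokens in all, then $R(w)=\sum_p x_p$.

\smallskip\noindent\textbf{[The $x_p$ are bounded]}
Take a deterministic automaton for $\sigma$ with $s$ states.
Two distinct maximal occurrences containing $p$ are not nested, so they are
$[i,j]$ and $[i',j']$ with $i<i'\le p\le j<j'$.
The words $w_i\cdots w_p$ and $w_{i'}\cdots w_p$ lead to different states, since
otherwise $[i,j']$ would be a larger occurrence.
Hence at most $s$ maximal occurrences contain~$p$, and $x_p\le 2s$.

\smallskip\noindent\textbf{[The $x_p$ can be checked]}
Consider the annotated words $(w_1,x_1)\cdots(w_{|w|},x_{|w|})$ over the finite
alphabet $\Sigma\times[0,2s]$.
They are defined by a monadic second-order sentence.
Indeed, `$[i,j]$ is an occurrence' asserts the existence of $s$ sets of
positions recording an accepting computation on $w_i\cdots w_j$.
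Maximality quantifies over two more positions, the placement of tokens compares
positions up to fixed offsets, and counting up to $2s$ takes finitely many
quantifiers.
So a finite automaton accepts exactly the annotated words.
Read each of its labels $(y,x)$ as the letter $y$ with weight~$x$.
Then every word $w$ labels a run, and all such runs have weight $R(w)$.
\end{proof}

\subsection{Recognising the Words with a Given Gap}

\begin{lemma}[gap of a weighted automaton]\label{lem:gap}
If a weighted automaton computes $R$ then, for every integer~$\delta$, the words
of gap $\delta$ form a regular language.
\end{lemma}

\begin{proof}
Let the automaton have $m$ states, let $d=m!$, and fix $r\in[0,d-1]$.
An \emph{$r$-word} (resp.\ \emph{$r$-run}) is a word (resp.\ run) whose length
is $r$ modulo~$d$.
It suffices to show that the set $G_\delta$ of $r$-words with gap greater than
$\delta$ is regular, since the language we want is the union over $r$ of the
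sets $G_{\delta-1}\setminus G_\delta$.

\smallskip\noindent\textbf{[Turning weights into costs]}
There are arbitrarily long $r$-runs, so some simple circuit shares a state with
an $r$-run.
Among all such circuits choose one, $C$, of greatest mean weight~$\lambda$, and
let $\rho$ be an $r$-run sharing a state with it.
The length of $C$ divides $d$, so $d\lambda$ is an integer.
Give each transition of weight $x$ the integer \emph{cost} $d(\lambda-x)$, and
let $K$ be the largest absolute value of these costs.
The cheapest run labelled $w$ has cost $\cost(w)=d(\lambda|w|-R(w))$.
Writing $\mu(\ell)$ for the least cost of a run of length~$\ell$, we have
\begin{equation}\label{eq:gap}
d\cdot\gap(w)=\cost(w)-\mu(|w|).
\end{equation}

\smallskip\noindent\textbf{[Bounding the costs]}
We need two bounds.
\begin{itemize}
\item[(i)]
\emph{Every subpath of an $r$-run costs at least $-mK$.}
Delete simple circuits from the subpath until fewer than $m$ transitions remain.
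Each deleted circuit shares a state with the run, so its mean weight is at most
$\lambda$ and its cost is non-negative.
\item[(ii)]
\emph{For $\ell\equiv r\pmod d$, the value $\mu(\ell)$ lies in the integer
interval $I=[-mK,\,|\rho|K]$.}
The lower bound follows from~(i), and the upper bound is clear if $\ell<|\rho|$.
Otherwise insert copies of $C$, which has cost~$0$, into $\rho$ until the length
is~$\ell$.
\end{itemize}

\noindent\textbf{[Counting with finitely many states]}
For an integer $c$, let $D_c$ be the set of $r$-words of cost at most~$c$.
If an $r$-run costs at most $c$, then each of its prefixes has its cost in
$[-mK,\,c+mK]$, by~(i) applied to the prefix and to the remaining suffix.
So $D_c$ is accepted by the finite automaton that guesses a run and stores its
state, its length modulo $d$ and its cost so far, giving up if the cost leaves
this interval.
The set $E_c$ of words having the same length as some word of $D_c$ is regular
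too: let every transition of that automaton read any letter.

\smallskip\noindent\textbf{[Comparing words of equal length]}
We claim that
\[
G_\delta=\bigcup_{c\in I}\,\bigl(E_c\setminus D_{c+d\delta}\bigr).
\]
A word $w$ lies in $E_c\setminus D_{c+d\delta}$ iff it is an $r$-word with
$\mu(|w|)\le c<\cost(w)-d\delta$.
By~\eqref{eq:gap}, this implies $\gap(w)>\delta$.
Conversely, if $w\in G_\delta$ then these inequalities hold for $c=\mu(|w|)$,
which is in $I$ by~(ii).
Hence $G_\delta$ is a finite union of regular languages.
\end{proof}

\subsection{Comparing the Cost with the Loss}

In~\cite{ABS}, the \emph{loss} of $w$ is $|w|$ minus the length of a shortest
word with the same result.
One of the principal conditions implies that two words with positive results and
equal losses have equal gaps.
The first example below recovers the loss as a cost.
The second shows that Theorem~\ref{th:main} is strictly stronger
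than~\cite[Theorem~4]{ABS} on the two families.

\begin{example}[number of peaks]
The number of peaks is computed with two accepting states $s$ and $t$, where $s$
is initial.
The letter $\reg{<}$ leads from $s$ to $t$ with weight~$0$, the letter $\reg{>}$
leads from $t$ to $s$ with weight~$1$, and all other transitions are loops of
weight~$0$.
Here $d=2$, $\lambda=\frac12$, $\cost(w)=|w|-2R(w)$ and $\mu(\ell)=\ell\bmod 2$.
So the cost equals the loss, and by~\eqref{eq:gap} the gap is $\delta$ iff the
cost is $2\delta$ or $2\delta+1$.
\qedexample
\end{example}

\begin{example}[failure of the principal conditions]
Consider $\Nb$ with $\sigma=\reg{{<}{=}\mid{=}{>}}$.
Occurrences cannot start at three consecutive positions, and $\reg{{<}{=}{>}}$
has two of them.
So the maximum results for words of lengths $1,2,3,4$ are $0,1,2,2$.
The words $\reg{{<}{=}{=}}$ and $\reg{{<}{=}{>}{=}}$ both have a positive result
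and loss~$1$, but their gaps are $1$ and~$0$.
The principal conditions fail, while Theorem~\ref{th:main} applies.
\qedexample
\end{example}

\section{Shortening Two Proofs on Register Automata}\label{sec:further}

A \emph{register automaton} is a deterministic finite automaton that updates
finitely many integer registers on each transition and returns a function of
their last values.
The two arguments below keep the ideas of~\cite{ABS} and only shorten their
verification.

\subsection{Handling Constraints Outside the Two Families}

It is remarked in~\cite[Section~6.3]{ABS} that gap automata exist for any
constraint satisfying the principal conditions.
These conditions provide the following.
\begin{itemize}
\item[(A)]
There are bounded intervals $L_{\delta,\varepsilon}$, with $\delta\in\mathbb{N}$
and $\varepsilon\in\{0,1\}$, pairwise disjoint for each fixed~$\varepsilon$,
such that the loss of every word $w$ lies in $L_{\gap(w),\,\sgn R(w)}$.
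\item[(B)]
A register automaton returns the loss, and its last state determines
$\sgn R(w)$.
Its initial values are natural numbers.
Its updates and its returned value are sums of registers and natural numbers,
with repetitions allowed.
\end{itemize}

\begin{proposition}[gap automaton from a loss automaton]
Under \textnormal{(A)} and \textnormal{(B)}, the $\delta$-gap automaton exists
for every $\delta\in\mathbb{N}$.
\end{proposition}

\begin{proof}
By~(A), $w$ has gap $\delta$ iff its loss is in $L_{\delta,\,\sgn R(w)}$.
Take $N\in\mathbb{N}$ above $L_{\delta,0}\cup L_{\delta,1}$, and identify all
natural numbers that are at least~$N$.
This identification is compatible with addition, so the automaton of~(B) can be
run in the finite quotient.
It is then a finite automaton whose state determines both $\sgn R(w)$ and the
minimum of $N$ and the loss, hence whether the gap is~$\delta$.
\end{proof}

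\subsection{Bounding the Weight of a Sequence in the Invariant Digraph}

The linear invariants of~\cite{ABS} concern \emph{incremental} register
automata, of which we need the following features.
Initial values are natural numbers, and each update is a natural constant plus a
sum of distinct registers.
The \emph{main register}, whose last value is the result, always occurs in its
own update.
On each transition, every register occurs in at most one update.

Consider a sequence $X$ of length $n$ accepted by $k$ such automata, with
results $R_1,\dots,R_k$.
For the $i$-th automaton, let $u_i$ be the initial value of the main register
plus the constants of its updates along~$X$, and let $v_i$ be the same sum taken
over all registers.
Given integers $e,e_0,\dots,e_k$, the \emph{weight of $X$ in the invariant
digraph}~\cite[Definitions~2 and~3]{ABS} is, after collecting terms,
\[
W=e+e_0n+\sum_{i\ge1,\ e_i\ge0}e_iu_i+\sum_{i\ge1,\ e_i<0}e_iv_i .
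\]

\begin{proposition}[{bound on the weight, \cite[Theorem~1]{ABS}}]
For incremental register automata, $W\le e+e_0n+\sum_{i=1}^k e_iR_i$.
\end{proposition}

\begin{proof}
All registers stay non-negative.
On each transition the main register grows by at least its own constant.
The sum of all registers grows by at most the sum of the constants, since no
value is used twice.
Hence $u_i\le R_i\le v_i$.
Multiply by $e_i$ and sum over~$i$.
\end{proof}

\section{Conclusion}

By viewing the result of a constraint as the weight of a run, we proved that gap
automata exist for all constraints of the $\Nb$ and $\Sw$ families, with no loss
automaton and no formula for the maximum result.
We make no claim about the size of the intermediate automata.
When a loss automaton is at hand, the construction of~\cite{ABS} may well be the
cheaper way to reach the same minimal automaton.

\end{document}
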